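\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{charact}[theorem]{Characterization}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}
\title{A short derivation of the limit laws and Bahadur slopes of two
exponentiality tests based on V-empirical Laplace transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cupari\'c, Milo\v sevi\'c and Obradovi\'c found the null limit laws and the
local approximate Bahadur slopes of an $L^2$-type and an $L^\infty$-type test
built on the Desu characterization. We derive all these results from one
continuity lemma and the completion of a square. No limit theory of U- or
V-statistics is used, and nothing is expanded in the estimated parameter. We
also restore a factor 4 in the limiting covariance of the supremum-type test.
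\end{abstract}
{\small\textbf{keywords:} exponentiality test; Desu characterization; Laplace
transform; approximate Bahadur slope; continuous mapping theorem}

\section{Introduction}

The exponential law is the reference model for lifetimes, and many tests of its
fit are available (see \cite{HM} for a survey). Some of them exploit the fact
that twice the minimum of two independent exponential observations is
distributed as a single observation. The two laws have been compared through
their distribution functions (see \cite{Angus}, \cite{Nikitin}) and through
their Laplace transforms (see \cite{MO}).

Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO} measured the discrepancy
between the Laplace transforms in weighted $L^2$ and $L^\infty$ norms. They
assessed the resulting tests by the approximate Bahadur slope (see
\cite{Bahadur}), which is defined as follows. Let a statistic $T_n$ converge in
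distribution to $T$ under the null hypothesis, and let $T_n/\sqrt n$ converge in
probability to $b_T(\theta)$ under the alternative indexed by $\theta$. If
$z^{-2}\log P\{T>z\}\to-a_T/2$ as $z\to\infty$, the slope is
\begin{equation}\label{slope}
c_T^*(\theta)=a_T\,b_T^2(\theta).
\end{equation}

The main theorem of \cite{CMO} gives the leading term of \eqref{slope} as
$\theta\to0$ for both tests, and rests on two limit theorems under the null
hypothesis. The proofs treat one statistic as a degenerate V-statistic of order
four, and the other as the supremum of a V-empirical process. Both contain an
estimated parameter.

Here we prove all three theorems by a single argument. Each statistic is a
continuous function of two quantities, the sample mean and a quadratic
expression in the empirical survival function of the \emph{unscaled} sample. The
mean only changes the tuning parameter, so its consistency is all that matters.
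The quadratic expression is exactly an i.i.d.\ average plus the square of a small
error. The null limit, the limit under a fixed alternative and the limit as
$\theta\to0$ are then three uses of the same continuity.

Section 2 contains the statistics and the theorems. In Section 3 we compare the
argument with earlier ones and identify its sources. The proofs are in
Appendix A. Appendix B, which they do not use, discusses the regularity
conditions.

\section{Test statistics}

The tests originate in the following result from \cite{Desu}.

\begin{charact}[Desu]
Let $X_1,X_2,\dots$ be i.i.d.\ and non-degenerate. Their law is exponential if
and only if $m\min(X_1,\dots,X_m)$ is distributed as $X_1$ for every $m\ge2$.
\end{charact}

The tests involve only $m=2$, and we need only the elementary fact that the
exponential law has this property. For a sample $X_1,\dots,X_n$ of positive
random variables with mean $\bar X$, put
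\[
V_n(t)=\frac1{n^2}\sum_{i,j=1}^n\xi(X_i,X_j;t),\qquad
\xi(x,y;t)=\frac{e^{-tx}+e^{-ty}}2-e^{-2t\min(x,y)}.
\]
Dividing the sample by $\bar X$ turns $V_n(t)$ into $V_n(t/\bar X)$. Hence the
statistics of \cite{CMO}, with tuning parameter $a>0$, are
\[
M_{n,a}=\int_0^\infty V_n^2(t/\bar X)\,e^{-at}dt,\qquad
L_{n,a}=\sup_{t>0}|V_n(t/\bar X)|\,e^{-at}.
\]

\subsection{Asymptotic properties under $H_0$}

Both statistics are scale-free, so throughout we take the null distribution to
be $F(x)=1-e^{-x}$. When $\bar X$ is replaced by $1$, the statistic $M_{n,a}$
becomes the V-statistic with the symmetric kernel
\[
H(x_1,x_2,x_3,x_4)=\frac13\int_0^\infty
(\xi_{12}\xi_{34}+\xi_{13}\xi_{24}+\xi_{14}\xi_{23})\,e^{-at}dt,
\qquad \xi_{ij}=\xi(x_i,x_j;t).
\]
The results are expressed through the following projections under $F$:
\[
\tilde h_2(x,y)=EH(x,y,X_3,X_4),\qquad
\tilde\varphi_1(x;t)=e^{-at}E\xi(x,X_2;t).
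\]
We write $W_1,W_2,\dots$ for independent standard normal variables.

\begin{theorem}\label{thM}
For an exponential sample,
\[
nM_{n,a}\stackrel{D}{\to}6\sum_{k=1}^\infty\delta_kW_k^2,
\]
where $\delta_1\ge\delta_2\ge\dots$ are the eigenvalues of the operator
$Aq(x)=\int_0^\infty\tilde h_2(x,y)q(y)dF(y)$ on $L^2(F)$.
\end{theorem}

\begin{theorem}\label{thL}
For an exponential sample,
\[
\sqrt n\,L_{n,a}\stackrel{D}{\to}\sup_{t>0}|\eta(t)|.
\]
Here $\eta$ is a centered Gaussian process with $E\eta(s)\eta(t)=4K(s,t)$, and
\[
K(s,t)=\frac{e^{-a(s+t)}\,st\,\big(4(1+s+t)^2+st(7+6s+6t)\big)}
{4(1+s)(1+t)(1+s+t)(2+2s+t)(2+s+2t)(3+2s+2t)}.
\]
\end{theorem}

The function $K$ is that of \cite[Theorem 2.3]{CMO}, where the covariance of
$\eta$ is printed as $K$. This has to be corrected: $K$ is the covariance of
$\tilde\varphi_1(X_1;\cdot)$, and a kernel of order two contributes the factor
$2^2$ (compare \cite[Theorem 2.1]{CM}). The factor cancels in the slope, so the
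formulas of Theorem \ref{thS} below are exactly those of \cite{CMO}.

\subsection{Approximate Bahadur slope}

Let $g(x;\theta)$, $\theta\ge0$, be densities on $(0,\infty)$ with finite means
$\mu(\theta)$, scaled so that $g(x;0)=e^{-x}$. We assume that $g'_\theta(x;0)$
is integrable and that, as $\theta\to0$,
\begin{equation}\label{reg}
\sup_{x\ge0}|D_\theta(x)|=o(\theta)\qquad\text{and}\qquad\mu(\theta)\to1,
\end{equation}
where
\[
D_\theta(x)=\int_x^\infty\big(g(y;\theta)-g(y;0)-\theta g'_\theta(y;0)\big)dy.
\]

In \cite{CMO} regularity is imposed by a reference to
\cite[Assumptions WD]{NP}. We have not consulted the wording of those
assumptions, and compare \eqref{reg} with the use made of them. The proof in
\cite{CMO} differentiates twice in $\theta$, both under the integral sign and
through $\mu(\theta)$. Condition \eqref{reg} holds as soon as $\mu$ is continuous
at zero and expectations of bounded functions may be differentiated there once
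under the integral sign (see Appendix B).

\begin{theorem}\label{thS}
Under \eqref{reg}, the approximate Bahadur slopes of $\sqrt{nM_{n,a}}$ and
$\sqrt n\,L_{n,a}$ satisfy, as $\theta\to0$,
\begin{enumerate}
\item[1)] $\displaystyle c_M^*(\theta)=\frac1{\delta_1}
\int_0^\infty\!\!\int_0^\infty\tilde h_2(x,y)g'_\theta(x;0)g'_\theta(y;0)\,dx\,dy
\cdot\theta^2+o(\theta^2)$;
\item[2)] $\displaystyle c_L^*(\theta)=\frac1{\sup_{t>0}K(t,t)}\,
\sup_{t>0}\Big(\int_0^\infty\tilde\varphi_1(x;t)g'_\theta(x;0)\,dx\Big)^2
\cdot\theta^2+o(\theta^2)$.
\end{enumerate}
\end{theorem}

\section{Comparison with other proofs}

The closest arguments known to us are the following.

\begin{itemize}
\item In \cite{CMO} the estimated parameter is removed by a mean value expansion
at each fixed $t$. The null limits are then taken from the limit theorem for
degenerate U-statistics \cite{KB} and from the weak convergence of U-empirical
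processes \cite{Silverman}. The slopes require a law of large numbers with
estimated parameters \cite{IR}, a generalized Glivenko--Cantelli theorem
\cite{HJS}, two tail theorems \cite{Zolotarev}, \cite{MS}, and a Maclaurin
expansion for each statistic. The passage from fixed $t$ to the integral and the
supremum is left implicit.

\item In \cite{CMO2} the same authors extend a theorem of de Wet and Randles
\cite{dWR} to a class of statistics containing $M_{n,a}$. That result is much
more general than Theorem \ref{thM}. It is proved by a covering argument in the
parameter and by moment bounds for sums which, in our case, run over eight
indices. It then invokes the limit theorem for degenerate V-statistics.

\item In \cite{CM} a version of $\sqrt n\,V_n$ for censored, unscaled data is
treated through an i.i.d.\ representation, finite-dimensional convergence and
tightness.
\end{itemize}

None of these results is used below. Our only limit theorems for samples are the
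strong law, the classical Glivenko--Cantelli theorem and the i.i.d.\ central
limit theorem in a Hilbert space. Uniformity in $t$ comes from the two
inequalities \eqref{bounds}, and one tail estimate, proved in a few lines, serves
both statistics.

The separate ingredients have precedents. The process $R_n$ below is, up to sign
and scale, that of Angus \cite{Angus}. Its linear part $\rho$ is a multiple of a
projection computed by Nikitin \cite[Section 6]{Nikitin}. The Hilbert space
central limit theorem is a standard tool for $L^2$-type statistics (see e.g.\
\cite{HW}), and a continuous mapping approach to V-statistics is developed in
\cite{BZ}. Absorbing a scale estimator by a change of variable is also a familiar
device (cf.\ \cite{BH}). Lemma \ref{tail} is a special case of the theorem of
Marcus and Shepp \cite{MS}, and we prove it by the usual exponential moment
method. Our contribution is the reduction of all three theorems to Lemma
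\ref{cont} and identity \eqref{square}.

\section{Conclusion}

For a given sample mean, $\sqrt{M_{n,a}}$ and $L_{n,a}$ are two seminorms of the
same random function, and they depend continuously on that mean. This yields
their limit laws and slopes together, using one derivative of the alternative.
The treatment of the mean applies to other Laplace transform statistics of a
scaled sample, whereas identity \eqref{square} is specific to the minimum.

\section*{Appendix A -- Proofs of theorems}

We use two textbook facts about a separable Hilbert space.
\begin{itemize}
\item If $\zeta_i$ are i.i.d.\ centered elements with $E\|\zeta_1\|^2<\infty$,
then $n^{-1/2}\sum_{i\le n}\zeta_i$ converges in distribution to the centered
Gaussian element with the covariance of $\zeta_1$ \cite[Theorem 2.7]{Bosq}.
\item A centered Gaussian element is distributed as
$\sum_k\sqrt{\nu_k}\,W_ke_k$, where $e_k$ are orthonormal eigenvectors of its
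covariance operator, $\nu_k$ are the eigenvalues, and $\sum_k\nu_k<\infty$
\cite[Section 2.3]{Bogachev}.
\end{itemize}

Let $L^p=L^p((0,\infty),dx)$ and $\Lambda f(t)=\int_0^\infty te^{-tx}f(x)dx$. By
H\"older's inequality,
\begin{equation}\label{bounds}
|\Lambda f(t)|\le\|f\|_\infty,\qquad|\Lambda f(t)|\le\sqrt{t/2}\,\|f\|_2 .
\end{equation}
For $\mu>0$ define two seminorms in $f$,
\[
N_M(\mu,f)=\Big(\mu\int_0^\infty(\Lambda f(t))^2e^{-a\mu t}dt\Big)^{1/2},\qquad
N_L(\mu,f)=\sup_{t>0}|\Lambda f(t)|\,e^{-a\mu t}.
\]
The letter $N$ stands for either of them. Finally, let
\[
S_n(x)=\frac1n\sum_{i=1}^nI\{X_i>x\},\qquad R_n(x)=S_n^2(x/2)-S_n(x).
\]

\begin{lemma}\label{cont}
We have $\sqrt{M_{n,a}}=N_M(\bar X,R_n)$ and $L_{n,a}=N_L(\bar X,R_n)$. Both
functionals are continuous on $(0,\infty)\times L^p$, for $p=2$ and for
$p=\infty$.
\end{lemma}

\begin{proof}
Since $e^{-ty}=1-\int_0^\infty te^{-tx}I\{y>x\}dx$, we have
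\begin{equation}\label{xi}
\xi(y,z;t)=\int_0^\infty te^{-tx}\Big(I\{y>\tfrac x2\}I\{z>\tfrac x2\}
-\frac{I\{y>x\}+I\{z>x\}}2\Big)dx.
\end{equation}
Averaging over all pairs of observations gives $V_n=\Lambda R_n$. The two
formulas follow by the substitution $t\mapsto\bar Xt$.

By \eqref{bounds}, $|N(\mu,f)-N(\mu,f_0)|\le N(\mu,f-f_0)\le C\|f-f_0\|_p$, with
one constant $C$ for all $\mu$ in a compact subset of $(0,\infty)$. It remains to
check continuity in $\mu$ for fixed $f_0$. The functions $N_L(\mu,f_0)$ and
$N_M^2(\mu,f_0)/\mu$ are finite on $(0,\infty)$, and they are convex because
$e^{-a\mu t}$ is convex in $\mu$. Hence they are continuous.
\end{proof}

Next we complete the square. Put
\[
\rho_y(x)=2e^{-x/2}I\{y>x/2\}-I\{y>x\}-e^{-x}.
\]
For every distribution function $G$ on $(0,\infty)$, with $S=1-G$,
\begin{equation}\label{square}
S^2(x/2)-S(x)=\int_0^\infty\rho_y(x)\,dG(y)+\big(S(x/2)-e^{-x/2}\big)^2 .
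\end{equation}
Clearly $|\rho_y|\le2$ and $\|\rho_y\|_2\le3+\sqrt y$. Taking $G=F$ shows that
$\int\rho_y\,dF(y)=0$.

\begin{lemma}\label{null}
Let $X_1,X_2,\dots$ have distribution $F$, and let $Z$ be the centered Gaussian
element of $L^2$ with the covariance of $\rho_{X_1}$. Then
\[
\sqrt{nM_{n,a}}\stackrel{D}{\to}N_M(1,Z),\qquad
\sqrt n\,L_{n,a}\stackrel{D}{\to}N_L(1,Z).
\]
\end{lemma}

\begin{proof}
Identity \eqref{square} for the empirical distribution reads
\[
\sqrt n\,R_n=\frac1{\sqrt n}\sum_{i=1}^n\rho_{X_i}+\sqrt n\,\Delta_n^2,
\qquad\Delta_n(x)=S_n(x/2)-e^{-x/2}.
\]
The first term converges in distribution to $Z$ in $L^2$. The variable
$n\Delta_n(x)$ is a centered binomial with success probability $p=e^{-x/2}$, so
its fourth moment is at most $np+3n(n-1)p^2\le3n^2p$. Integrating over $x$ gives
$E\|\sqrt n\,\Delta_n^2\|_2^2\le6/n$. Since $\bar X\to1$ almost surely, Slutsky's
lemma yields $(\bar X,\sqrt n\,R_n)\stackrel{D}{\to}(1,Z)$. Now apply Lemma
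\ref{cont} with $p=2$ and the continuous mapping theorem.
\end{proof}

To identify the limits, let $\psi(y;t)=\Lambda\rho_y(t)$. This function is
bounded, and $E\psi(X_1;t)=0$ under $F$. Integrating \eqref{xi} with respect to
$dF(z)$ gives $E\xi(y,X_2;t)=\psi(y;t)/2$. Therefore, when $x_3$ and $x_4$ are
integrated out of $H$, the product $\xi_{12}\xi_{34}$ contributes zero, and each
of the other two contributes $\psi(x_1;t)\psi(x_2;t)/4$. Thus
\begin{equation}\label{proj}
2\tilde\varphi_1(x;t)=e^{-at}\psi(x;t),\qquad
6\tilde h_2(x,y)=\int_0^\infty\psi(x;t)\psi(y;t)e^{-at}dt.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thM}]
Let $\mathcal H=L^2((0,\infty),e^{-at}dt)$, and let $B:L^2(F)\to\mathcal H$ be
the Hilbert--Schmidt operator $Bq(t)=\int\psi(y;t)q(y)dF(y)$. By \eqref{proj},
$B^*B=6A$. By \eqref{bounds}, $\Lambda:L^2\to\mathcal H$ is bounded. Hence
$\Lambda Z$ is a centered Gaussian element of $\mathcal H$ with the covariance
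operator of $\psi(X_1;\cdot)$, which is $BB^*$. The operators $BB^*$ and $B^*B$
have the same non-zero eigenvalues, with multiplicities. So
$N_M^2(1,Z)=\|\Lambda Z\|_{\mathcal H}^2$ is distributed as
$6\sum_k\delta_kW_k^2$, and Lemma \ref{null} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thL}]
By Lemma \ref{null} the limit is $\sup_{t>0}|\eta(t)|$ with
$\eta(t)=e^{-at}\Lambda Z(t)$. Each $\eta(t)$ is a bounded linear functional of
$Z$. Hence $\eta$ is a centered Gaussian process with covariance
$e^{-a(s+t)}\operatorname{Cov}(\psi(X_1;s),\psi(X_1;t))$. Direct integration gives
\begin{gather*}
\psi(y;t)=e^{-ty}-\frac{4t}{2t+1}e^{-(2t+1)y}+c(t),\\
\operatorname{Cov}(e^{-uX_1},e^{-vX_1})=\frac{uv}{(1+u)(1+v)(1+u+v)},
\end{gather*}
where $c(t)$ does not depend on $y$. The covariance of $\eta$ is therefore
\[
\frac{e^{-a(s+t)}st}{(1+s)(1+t)}
\Big(\frac1{1+s+t}-\frac2{2+2s+t}-\frac2{2+s+2t}+\frac4{3+2s+2t}\Big).
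\]
Over the product of the four denominators, the bracket has numerator
$4(1+s+t)^2+st(7+6s+6t)$. So the covariance equals $4K(s,t)$.
\end{proof}

The next lemma gives the tails of both limits.

\begin{lemma}\label{tail}
Let $U\subset L^2$ be bounded, and suppose that
$\sigma^2=\sup_{u\in U}E\langle u,Z\rangle^2>0$. Then
\[
\lim_{z\to\infty}z^{-2}\log P\Big\{\sup_{u\in U}|\langle u,Z\rangle|>z\Big\}
=-\frac1{2\sigma^2}.
\]
\end{lemma}

\begin{proof}
The lower bound follows from the normal tail of a single $\langle u,Z\rangle$
with variance close to $\sigma^2$. For the upper bound, write
$Z=\sum_k\sqrt{\nu_k}\,W_ke_k$, let $C=\sup_U\|u\|_2^2$, and for $\varepsilon>0$
put $Q=\sum_k\nu_kW_k^2/(\nu_k+\varepsilon)$. By the Cauchy--Schwarz inequality,
for all $u\in U$,
\[
\langle u,Z\rangle^2\le Q\sum_k(\nu_k+\varepsilon)\langle u,e_k\rangle^2
\le(\sigma^2+\varepsilon C)\,Q.
\]
Moreover, $Ee^{Q/2}=\prod_k(1+\nu_k/\varepsilon)^{1/2}<\infty$. By Markov's
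inequality, the probability is at most
$Ee^{Q/2}\exp\big(-z^2/(2\sigma^2+2\varepsilon C)\big)$. Let $z\to\infty$ and
then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thS}]
Both limits in Lemma \ref{null} have the form $\sup_U|\langle u,Z\rangle|$ with
$U$ bounded. For $N_M(1,Z)$ take $U=\{\Lambda^*v:\|v\|_{\mathcal H}\le1\}$, so
that $\sigma^2=\|BB^*\|=6\delta_1$. For $N_L(1,Z)$ take the functions
$x\mapsto te^{-at-tx}$, $t>0$, so that $\sigma^2=4\sup_tK(t,t)$. Both values are
positive, since $\psi$ is continuous and not identically zero. By Lemma
\ref{tail},
\begin{equation}\label{aT}
a_M=\frac1{6\delta_1},\qquad a_L=\frac1{4\sup_{t>0}K(t,t)}.
\end{equation}

Let the sample now have density $g(\cdot;\theta)$ and survival function
$S_\theta$, and put $R_\theta(x)=S_\theta^2(x/2)-S_\theta(x)$. By the strong law
and the Glivenko--Cantelli theorem, $\bar X\to\mu(\theta)$ and
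$\|R_n-R_\theta\|_\infty\to0$ almost surely. Lemma \ref{cont} with $p=\infty$
gives, for either statistic,
\[
b(\theta)=N(\mu(\theta),R_\theta).
\]

Finally, let $\theta\to0$. The function
$r(x)=\int_0^\infty\rho_y(x)g'_\theta(y;0)dy$ is bounded. From \eqref{square} and
$\int\rho_y\,dF(y)=0$ we get
\begin{align*}
R_\theta(x)-\theta r(x)={}&2e^{-x/2}D_\theta(x/2)-D_\theta(x)-e^{-x}D_\theta(0)\\
&+\Big(D_\theta(x/2)+\theta\int_{x/2}^\infty g'_\theta(y;0)dy\Big)^2 .
\end{align*}
By \eqref{reg} this is $o(\theta)$ uniformly in $x$. Using Lemma \ref{cont} once
more,
\begin{equation}\label{local}
b(\theta)/\theta=N(\mu(\theta),R_\theta/\theta)\to N(1,r).
\end{equation}
By Fubini's theorem, $\Lambda r(t)=\int_0^\infty\psi(y;t)g'_\theta(y;0)dy$.
Together with \eqref{proj} this gives
\begin{align*}
N_M^2(1,r)&=6\int_0^\infty\!\!\int_0^\infty
\tilde h_2(x,y)g'_\theta(x;0)g'_\theta(y;0)\,dx\,dy,\\
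N_L^2(1,r)&=4\sup_{t>0}\Big(\int_0^\infty
\tilde\varphi_1(x;t)g'_\theta(x;0)\,dx\Big)^2.
\end{align*}
Both assertions now follow from \eqref{slope}, \eqref{aT} and \eqref{local}.
\end{proof}

\section*{Appendix B -- Regularity conditions}

\emph{Dominated derivatives.} Suppose that $|g'_\theta(x;\theta)|$ is bounded, for
small $\theta$, by one integrable function of $x$. Then the first part of
\eqref{reg} holds by dominated convergence. For the four families in the
efficiency study of \cite{CMO} (Weibull, gamma, linear failure rate, and
exponential mixtures with negative weights), a multiple of
$(1+|\log x|)(1+x)^3e^{-x}$ is such a bound. It remains integrable after
multiplication by $x$, which gives the second part.

\medskip
\emph{Differentiation under the integral sign.} Suppose only that
$g'_\theta(\cdot;0)$ is integrable and that, for each bounded measurable $q$, the
derivative of $\int q(x)g(x;\theta)dx$ at zero is $\int q(x)g'_\theta(x;0)dx$.
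Along any sequence $\theta\to0$, the integrands defining $D_\theta/\theta$ then
tend to zero weakly in $L^1$. By the Dunford--Pettis theorem, a weakly convergent
sequence in $L^1$ is uniformly integrable and has uniformly small tails. So the
functions $D_\theta/\theta$ are equicontinuous, uniformly small at infinity, and
tend to zero pointwise. They therefore tend to zero uniformly, which is the first
part of \eqref{reg}.

\medskip
\emph{The condition on the mean cannot be dropped.} Take a family satisfying
\eqref{reg} with $\Lambda r\not\equiv0$, and replace it by
$(1-\theta^2)g(x;\theta)+\theta^4e^{-\theta^2x}$. This preserves
$g'_\theta(x;0)$ and the first part of \eqref{reg}, but the means now tend to $2$.
For $L_{n,a}$ the limit in \eqref{local} becomes $N_L(2,r)$. The function
$\Lambda r$ is bounded, continuous and vanishes at $0+$, so the supremum defining
$N_L(2,r)$ is attained at some $t>0$. Hence $N_L(2,r)<N_L(1,r)$, and the second
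formula of Theorem \ref{thS} fails.

\end{document}
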